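# ON BIG-Γ MODELS AND CONNECTED SOLUTION SETS FOR THE $P_0$ MATRIX LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a $P_0$ matrix linear complementarity problem has a Big-Γ model that keeps the $P_0$ property, has a bounded solution set, and is valid for every solvable right-hand side. Call $M$ *rank-stable* if, for each principal submatrix $M_{\alpha\alpha}$, the rank of $M_{\alpha\alpha}+D$ depends only on the support of the nonnegative diagonal matrix $D$. We prove that a $P_0$ matrix is rank-stable if and only if it and all its signed principal submatrices have such models. The same condition characterizes when all these matrices have bounded approximate solution paths that depend continuously on the right-hand side. For an arbitrary real matrix, rank stability is equivalent to connectedness of the solution sets of all box-constrained problems, and the nonempty ones are then contractible. Every row sufficient and every column sufficient matrix is rank-stable. We give a $P_0$ matrix of order three that has no model, and we show that existence of a model for a prescribed two-parameter family of solvable right-hand sides is undecidable. No polynomial bound on the size of the models is claimed.

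**Key words.** linear complementarity problem, $P_0$ matrix, smoothing path, connected solution set, sufficient matrix.

**AMS subject classifications.** 90C33, 90C31, 65H20.

## 1. Introduction.

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $t$ with

$$t\ge 0,\qquad s=Mt+q\ge 0,\qquad t^Ts=0 .$$

Let $S(M,q)$ be the set of such $t$, and let $K(M)=\{q: S(M,q)\neq\emptyset\}$. The matrix $M$ is a $P_0$ matrix if its principal minors are nonnegative. Equivalently, every $t\ne0$ has an index $i$ with $t_i\ne0$ and $t_i(Mt)_i\ge0$. It is an $R_0$ matrix if $S(M,0)=\{0\}$. A problem whose matrix has both properties always has a nonempty bounded solution set [5].

The convergence theory of regularization methods for $P_0$ problems assumes a nonempty bounded solution set [8, 19]. Chen and Ye [4] aimed to assume solvability alone. They embedded the problem in a larger one whose variables are bounded by a big number Γ. Their augmented matrix is not $P_0$, and they remarked on the difficulty of keeping that property together with boundedness. Their results on convergence to a solution need further hypotheses. This paper determines the classes of matrices for which the difficulty can be overcome.

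We use three notions of solving a family of problems. Let $Q\subseteq K(M)$ be a finite union of convex polytopes. Unless another $Q$ is specified, we take $Q=\{q\in K(M):\|q\|\le1\}$, which represents all solvable problems up to scaling.

**DEFINITION 1.1.**

1. A *Big-Γ model* over $Q$ consists of a $P_0$ and $R_0$ matrix $N$ with leading principal submatrix $M$, a matrix $B$ and a vector $b$. For each $q\in Q$, the first $n$ components of every solution of LCP$(N,(q,Bq+b))$ must lie in $S(M,q)$.
2. A *bounded $P_0$ model* over $Q$ consists of continuous maps $N(q)$, $p(q)$ and $T(q,x)$. For each $q\in Q$, the matrix $N(q)$ must be $P_0$, the set $S(N(q),p(q))$ must be nonempty and bounded, and $T(q,\cdot)$ must map this set into $S(M,q)$.
3. *Stable paths* over $Q$ are uniformly bounded continuous maps $t_\varepsilon:Q\to R^n$, $0<\varepsilon\le\varepsilon_0$, such that $\min(t_\varepsilon(q),Mt_\varepsilon(q)+q)\to0$ uniformly on $Q$ as $\varepsilon\to0$.

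For the default $Q$, homogeneity shows that a Big-Γ model with right-hand side $(q,Bq+\Gamma b)$ is valid for every $q\in K(M)$ and every $\Gamma\ge\|q\|$. It need not retain all solutions of the original problem. The second notion allows nonlinear constructions whose matrix depends on $q$, as the matrix in [4] does. The third places no restriction on the smoothing function, regularization or homotopy that produces the paths.

A *signed principal submatrix* of $M$ is a matrix $\Sigma M_{\alpha\alpha}\Sigma$, where $\Sigma$ is diagonal with entries $\pm1$. The matrix $M$ is one of them. The others arise when variables are fixed or lower bounds are replaced by upper bounds. The monotone, $P$, $P_*(\kappa)$, row sufficient, column sufficient and $P_0$ classes are all closed under this operation.

**DEFINITION 1.2.** A square matrix $M$ is *rank-stable* if

$$\operatorname{rank}(M_{\alpha\alpha}+D)=\operatorname{rank}(M_{\alpha\alpha}+D')$$

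for every index set $\alpha$ and all nonnegative diagonal matrices $D,D'$ with the same support.

**THEOREM 1.3.** *For a $P_0$ matrix $M$, the following statements are equivalent. In 2–6, $M'$ ranges over all signed principal submatrices of $M$.*

1. *$M$ is rank-stable.*
2. *Every set $S(M',q)$ is connected.*
3. *Every set $S(M',q)$ is empty or contractible.*
4. *Every $M'$ has stable paths.*
5. *Every $M'$ has a bounded $P_0$ model.*
6. *Every $M'$ has a Big-Γ model.*

Thus, among classes of $P_0$ matrices closed under signed principal submatrices, there is a largest one on which a method depending continuously on $q$ can dispense with the boundedness assumption. It is the rank-stable class. This class strictly contains the union of the row sufficient and column sufficient classes.

The equivalence of 1–3 holds for every real matrix and extends to box-constrained problems (Theorem 2.6). It complements two classical results: solutions are always unique exactly for $P$ matrices [5], and solution sets are always convex exactly for column sufficient matrices [6]. Cao and Ferris [2] introduced the matrices whose solution sets are always connected. Jones and Gowda [11] proved the following fact, which we will use.

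(JG) *If $M$ is a $P_0$ matrix and $S(M,q)$ has a bounded connected component, then $S(M,q)$ is connected.*

Further sufficient conditions appear in [9, 17]. A matrix criterion for connectedness is asked for, in the language of absolute value equations, in [10, 22]. Our criterion answers the box-constrained version of that question. For a single $P_0$ matrix, taken without its submatrices, we prove less than an equivalence: connectedness of all solution sets is necessary for a model, and contractibility of all nonempty ones is sufficient.

Section 2 relates rank stability to the topology of solution sets. Section 3 constructs the models and proves Theorem 1.3. Section 4 contains examples and the undecidability result.

Throughout, $\|\cdot\|$ is the maximum norm, $e_i$ is the $i$th unit vector, $M_i$ is the $i$th column of $M$, and $z^\pm=\max(\pm z,0)$. A *polyhedral set* is a finite union of closed convex polyhedra. A *piecewise linear* map is a continuous map that is affine on each member of such a union. The empty set counts as connected. We call a set *trivial* if it is empty or contractible.

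## 2. Rank stability and solution sets.

We begin with a reformulation of Definition 1.2. Write $D=\operatorname{diag}(d_i)$.

**LEMMA 2.1.** *$M$ is rank-stable if and only if, for all $\alpha$ and all diagonal $D\ge0$,*

$$(M_{\alpha\alpha}+D)v=0,\quad (M_{\alpha\alpha}+D)^T\ell=0\quad\Longrightarrow\quad d_jv_j\ell_j=0\ \text{ for all } j\in\alpha. \tag{2.1}$$

*Proof.* For $\tau\neq0$, the rank of $A+\tau e_je_j^T$ exceeds that of $A$ exactly when $e_j$ is in neither the range of $A$ nor the range of $A^T$. This means that $v_j\ell_j\ne0$ for some $v\in\ker A$ and $\ell\in\ker A^T$.

Hence, if (2.1) fails, increasing $d_j$ raises the rank without changing the support. Conversely, two diagonals with the same support are joined by steps that change one positive entry at a time. If some step changes the rank, then (2.1) fails at the end of that step with the smaller rank. □

The next lemma collects standard facts in a form that allows unbounded fibers. In it, $T$ denotes a convex set defined by finitely many weak or strict linear inequalities.

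**LEMMA 2.2.** *Let $f:Z\to R^k$ be piecewise linear on a polyhedral set $Z$.*

1. *The homotopy type of $f^{-1}(y)$ is constant on each relatively open cell of some finite hyperplane arrangement.*
2. *If $T$ contains $y$ and lies sufficiently close to $y$, then the inclusion $f^{-1}(y)\subseteq f^{-1}(T)$ is a homotopy equivalence.*
3. *If all fibers over $T$ are trivial, then $f^{-1}(T)$ is homotopy equivalent to $T\cap f(Z)$. In particular, if $k=1$, $Z$ is connected and all fibers are trivial, then the preimage of every interval is trivial.*

*Proof.* Cover $Z$ by finitely many closed convex polyhedra $P_a$ on which $f$ is affine. The convex sets $P_a\cap f^{-1}(T)$ cover $f^{-1}(T)$. A subfamily indexed by $A$ has a common point exactly when $T$ meets the closed convex polyhedron $f(\bigcap_{a\in A}P_a)$. The nerve theorem [1] now gives 1 and 2.

For 3, intersect $T\cap f(Z)$ with sufficiently small open cubes centered at its points. These sets are star-shaped and form a basis of its topology. Their preimages are contractible by 2. A map that is a weak homotopy equivalence over every member of a basis is itself one [15, Theorem 6]. Both spaces are triangulable, so 3 follows. □

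It is useful to allow more general conditions than complementarity. A *curve* is a polygonal line in the $(t,s)$ plane, with finitely many edges and unbounded at both ends, along which $t$ is nondecreasing and $s$ is nonincreasing. In this section a *line* means a straight curve, so it is vertical or has nonpositive slope. An *L-curve* is a translate of $\{t\ge0,\ s\ge0,\ ts=0\}$, and a *reversed L-curve* is the negative of an L-curve.

Two points $(t,s)$ and $(t',s')$ are *opposed* if $(t-t')(s-s')\le0$. Any two points of a curve are opposed. Two opposed points lie on a common line, on a common L-curve, and on a common reversed L-curve.

For a tuple of curves $\Lambda=(\Lambda_1,\dots,\Lambda_n)$, put

$$X(\Lambda,q)=\{t\in R^n:\ (t_i,(Mt+q)_i)\in\Lambda_i,\ i=1,\dots,n\}.$$

The box-constrained problem with bounds $l\le t\le u$, possibly infinite, is the case

$$\Lambda_i=\{(t,s):\ l_i\le t\le u_i,\ \ s\ge0\text{ if }t<u_i,\ \ s\le0\text{ if }t>l_i\}.$$

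We will change one curve at a time. Let $Z_j$ be the set defined by all the conditions except the $j$th, and define

$$\pi:Z_j\to R^2,\qquad \pi(t)=(t_j,(Mt+q)_j).$$

Replacing $\Lambda_j$ by a curve $\gamma$ gives the solution set $\pi^{-1}(\gamma)$.

**LEMMA 2.3.** *Let $\mathcal F$ be a family of tuples that is closed under replacing a curve by a vertical line. If $X(\Lambda,q)$ is connected for all $\Lambda\in\mathcal F$ and all $q$, then all these sets are trivial.*

*Proof.* We use induction on the number of curves that are not vertical lines. If there are none, the solution set is a point.

Fix $\Lambda$, and suppose that the set $\mathcal B$ of those $q$ with $X(\Lambda,q)$ nontrivial is nonempty. The sets $X(\Lambda,q)$ are the fibers of $(t,s)\mapsto s-Mt$ on the $n$-dimensional set $\Lambda_1\times\dots\times\Lambda_n$. By Lemma 2.2, $\mathcal B$ is a union of cells. Choose $q$ in a cell of largest dimension in $\mathcal B$, and let $V$ be the direction space of that cell. Near $q$, the set $\mathcal B$ coincides with $q+V$.

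Generic fibers are finite and connected, hence trivial. Thus $V\ne R^n$, and we can choose $j$ with $e_j\notin V$. The curve $\Lambda_j$ is not a vertical line, since otherwise the solution set would not depend on $q_j$. Choose $c>0$ with $cM_j-e_j\notin V$.

By induction, the function $t\mapsto t_j$ has trivial fibers on $Z_j$. By Lemma 2.2, every component of $Z_j$ is therefore contractible. The curves $\Lambda_j+\theta(c,1)$, $\theta\in R$, partition the plane. They define a piecewise linear function $g:Z_j\to R$ with

$$g^{-1}(\theta)=\pi^{-1}(\Lambda_j+\theta(c,1))=\theta ce_j+X(\Lambda,\ q+\theta(cM_j-e_j)).$$

For small $\delta>0$, the set $W=g^{-1}([-\delta,\delta])$ is homotopy equivalent to $X(\Lambda,q)$, and the sets $g^{-1}(\pm\delta)$ are trivial.

Let $Z$ be the component of $Z_j$ containing the connected set $W$. If $g^{-1}(\delta)$ is empty, so is $Z\cap\{g\ge\delta\}$. Otherwise $g^{-1}(\delta)$ is a contractible subpolyhedron of $Z\cap\{g\ge\delta\}$, and hence a retract of it. The same holds at $-\delta$. So $W$ is a retract of $Z$ and is contractible. This contradicts $q\in\mathcal B$. □

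The next two lemmas pass from lines to arbitrary curves. In both, $Z$ is a component of $Z_j$, and $\pi$ is restricted to $Z$.

**LEMMA 2.4.** *Suppose that $M$ is rank-stable and that $\pi^{-1}(\lambda)$ is trivial for every line $\lambda$. Then $\pi(Z)$ contains the axis-parallel rectangle spanned by any two of its opposed points.*

*Proof.* The closed polyhedral set $\pi(Z)$ meets every line in a connected set. It therefore contains the segment between any two of its opposed points. So it suffices to consider points $(a,b),(a',b')\in\pi(Z)$ with $a<a'$ and $b>b'$, and to show that $(a,b')$ and $(a',b)$ lie in $\pi(Z)$. Changing the signs of $t$, $s$ and $q$ interchanges these two assertions.

Suppose that $(a,b')\notin\pi(Z)$. For $a\le x\le a'$, put

$$\varphi(x)=\min\{y\ge b':(x,y)\in\pi(Z)\}.$$

Let $x^*>a$ be the first point at which $\varphi=b'$. The segment from $(a,b)$ to $(x^*,b')$ lies in $\pi(Z)$, so $\varphi(x)\to b'$ as $x\uparrow x^*$. Since $\pi(Z)$ is polyhedral, $\varphi$ is affine with some slope $-d<0$ on an open interval ending at $x^*$. Let $E$ be its graph over this interval. Then $E\subseteq\pi(Z)$, and points just below $E$ are not in $\pi(Z)$.

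There are finitely many ways to choose an open edge or a vertex of each $\Lambda_i$, $i\ne j$. Hence two distinct points of $E$ have preimages $t^\circ$ and $t^\circ+v$ that make the same choices. For $i\ne j$, let $C_i$ be the tangent cone of $\Lambda_i$ at $(t^\circ_i,(Mt^\circ+q)_i)$. Let $C_j=\{s=-dt\}$. Then $v_j\neq0$. Moreover, $(v_i,(Mv)_i)$ lies in $C_i$ when $C_i$ is a line, and is zero otherwise.

Consider the closed cone

$$C=\{s-Mt:\ (t_i,s_i)\in C_i\text{ for all }i\}.$$

If $e_j=s-Mt$ with such $t,s$, then $t^\circ+\varepsilon t\in Z$ for small $\varepsilon>0$. The image of this point lies at vertical distance $\varepsilon$ below $E$, which is impossible. Thus $e_j\notin C$.

Let $y=s-Mt$ be a point of $C$ nearest to $e_j$ in the Euclidean norm, and put $\ell=e_j-y$. Since $C$ is a cone, $\ell^Ty=0$. Therefore $\ell_j=\ell^T\ell>0$.

The point $(t_i,s_i)$ can move within $C_i$ in two directions $u$ and $-u'$, where $u,u'$ are nonzero vectors in $R_+\times R_-$. By optimality, the linear form

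$$\psi_i(\xi,\eta)=\ell_i\eta-(M^T\ell)_i\xi$$

satisfies $\psi_i(u)\le0\le\psi_i(u')$. Hence $\psi_i$ vanishes on some line $\lambda_i$ through the origin. When $C_i$ is a line we can take $\lambda_i=C_i$. Then $(v_i,(Mv)_i)\in\lambda_i$ for every $i$.

Let $\alpha$ index the nonvertical $\lambda_i$, and write these as $\{s=-d_it\}$. Outside $\alpha$ we have $v_i=\ell_i=0$. On $\alpha$ we have

$$(M_{\alpha\alpha}+D)v_\alpha=0,\qquad (M_{\alpha\alpha}+D)^T\ell_\alpha=0.$$

Since $d_jv_j\ell_j\ne0$, this contradicts Lemma 2.1. □

**LEMMA 2.5.** *Under the hypotheses of Lemma 2.4, $\pi^{-1}(\gamma)$ is connected for every curve $\gamma$.*

*Proof.* We show that $\pi^{-1}(\gamma)$ is empty or acyclic, using reduced rational homology $\tilde H$ and induction on the number of vertices of $\gamma$. The claim holds for lines.

Let $p$ be the first vertex of $\gamma$. Write $\gamma=\rho\cup\gamma_1$, where $\rho$ is the initial ray and $\rho\cap\gamma_1=\{p\}$. Let $\rho'$ be the ray that prolongs the first edge of $\gamma_1$ backward from $p$. The curve $\gamma'=\rho'\cup\gamma_1$ has fewer vertices.

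Suppose first that $p\notin\pi(Z)$. By Lemma 2.4, $\pi(Z)$ cannot meet both $\rho$ and $\gamma_1$. So $\pi^{-1}(\gamma)$ is an open and closed subset either of $\pi^{-1}(\gamma')$ or of the preimage of the line containing $\rho$. The claim follows.

Now let $p\in\pi(Z)$. For $A\subseteq R^2$ write $[A]=\pi^{-1}(A+(-\delta,\delta)^2)$. For a curve, adding this square gives the union of its translates by $\theta(1,1)$ with $|\theta|<\delta$. By Lemma 2.2 we can fix $\delta$ so small that $[\gamma]$ and $[\gamma']$ are homotopy equivalent to $\pi^{-1}(\gamma)$ and $\pi^{-1}(\gamma')$. By part 3 of that lemma, $[\lambda]$ is contractible for every line $\lambda$ through $p$.

Parametrize these lines by $\theta\in[0,1]$. Split each at $p$ into its initial ray $\rho_\theta$ and its final ray $\sigma_\theta$. The open sets $[\rho_\theta]$ and $[\sigma_\theta]$ intersect in $W=[\{p\}]$. The Mayer–Vietoris sequence gives an isomorphism

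$$\tilde H(W)\longrightarrow\tilde H([\rho_\theta])\oplus\tilde H([\sigma_\theta]).$$

Both component maps are thus onto, and their kernels $J_\theta$ and $J'_\theta$ are complementary subspaces of the finite-dimensional space $\tilde H(W)$.

A compact subset of $[\rho_\theta]$ lies in $[\rho_\eta]$ for all $\eta$ near $\theta$. Hence $J_\theta\subseteq J_\eta$ for such $\eta$, and likewise $J'_\theta\subseteq J'_\eta$. Since both pairs are complementary, these inclusions are equalities. Therefore $J_\theta$ does not depend on $\theta$.

Finally, $[\rho_\theta]\cap[\gamma_1]=W$. So $[\rho_\theta\cup\gamma_1]$ is acyclic exactly when

$$\tilde H(W)\longrightarrow \tilde H(W)/J_\theta\ \oplus\ \tilde H([\gamma_1])$$

is an isomorphism. This condition is independent of $\theta$. It holds for $\rho_\theta=\rho'$ by induction, and hence for $\rho_\theta=\rho$. □

**THEOREM 2.6.** *For any real square matrix $M$, the following statements are equivalent.*

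1. *$M$ is rank-stable.*
2. *$X(\Lambda,q)$ is empty or contractible for all tuples of curves $\Lambda$ and all $q$.*
3. *Every box-constrained problem with matrix $M$ has a connected solution set.*
4. *$S(M',q)$ is connected for every signed principal submatrix $M'$ of $M$ and every $q$.*

*Proof.* The implications $2\Rightarrow3\Rightarrow4$ are immediate.

$1\Rightarrow2$. We use induction on a bound $m$ for the number of curves that are not lines. For $m=0$ the solution sets are empty or affine. For the induction step, suppose that $\Lambda_j$ is not a line. The preimage in $Z_j$ of every line is trivial by induction. Any two points of $X(\Lambda,q)$ lie over a common line, so $X(\Lambda,q)$ lies in one component of $Z_j$. It is connected by Lemma 2.5. Lemma 2.3 completes the step.

$4\Rightarrow1$. Let $\mathcal F_m$ consist of the tuples of lines, L-curves and reversed L-curves with at most $m$ nonvertical lines. We show by induction that their solution sets are connected, and hence trivial by Lemma 2.3. For $m=0$ this is statement 4, after translating variables and changing signs.

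Let $\Lambda\in\mathcal F_m$, where $\Lambda_j=\{\xi t+s=c\}$ with $\xi\ge0$. By induction, vertical lines, L-curves and reversed L-curves have trivial preimages in $Z_j$. Any two points of $X=X(\Lambda,q)$ lie over a common L-curve. So $X$, if nonempty, lies in one component $Z$ of $Z_j$. We restrict $\pi$ to $Z$. Applying Lemma 2.2 to vertical lines shows that $Z$ is contractible. Applying it to the diagonal translates of an L-curve shows that each $\pi^{-1}(p+R^2_+)$ is connected.

We claim that $Z^+=\pi^{-1}(\{\xi t+s\ge c\})$ is connected. Let $p,p'$ be the images of two of its points. Their componentwise maximum belongs to $\pi(Z)$. This is clear if they are comparable. Otherwise the maximum is the corner of a reversed L-curve through $p$ and $p'$, whose preimage is connected. Thus the connected sets $\pi^{-1}(p+R_+^2)$ and $\pi^{-1}(p'+R_+^2)$ meet, and both lie in $Z^+$. This proves the claim.

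In the same way, $Z^-=\pi^{-1}(\{\xi t+s\le c\})$ is connected. Since $Z=Z^+\cup Z^-$ is contractible, the Mayer–Vietoris sequence shows that $X=Z^+\cap Z^-$ is connected. This completes the induction.

Suppose now that (2.1) fails at $j$. Take $q=0$, $\Lambda_i=\{t=0\}$ for $i\notin\alpha$, and $\Lambda_i=\{s=-d_it\}$ for $i\in\alpha\setminus\{j\}$. On the subspace $Z_j$, the equation $\ell^T(M_{\alpha\alpha}+D)=0$ forces $(Mt)_j=-d_jt_j$. The vector $v$, extended by zeros, lies in $Z_j$. So $\pi(Z_j)$ is the whole line $s=-d_jt$, where $d_j>0$. The L-curve with corner $(-1,-1)$ meets this line in exactly two points. Its preimage is disconnected, contradicting what we have just proved. □

## 3. Big-Γ models and stable paths.

We first recall a stability property of $P_0$ problems; compare [11, 19].

**LEMMA 3.1.** *Let $N$ be a $P_0$ matrix, and let $\Omega$ be a bounded open set containing the nonempty set $S(N,p)$. Then every LCP with data sufficiently close to $(N,p)$ has a solution in $\Omega$.*

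*Proof.* Fix $x^*\in S(N,p)$ and put $\Phi_\eta(x)=\min(x,\ Nx+p+\eta(x-x^*))$. For $\eta>0$ the matrix $N+\eta I$ is a $P$ matrix, so $\Phi_\eta$ is injective. It vanishes at $x^*$, and hence has degree $\pm1$ on $\Omega$ at $0$. Since $\Phi_0$ has no zero on $\partial\Omega$, the same is true of $\Phi_0$ and of every continuous map sufficiently close to it on $\overline\Omega$. □

Our models are assembled from small blocks. Encoding piecewise linear computations by complementarity conditions is a known technique [7, 16]. Define $H(a)=\{1\}$ for $a>0$, $H(0)=[0,1]$, and $H(a)=\{0\}$ for $a<0$.

**LEMMA 3.2.** *Each of the following systems is an LCP with a $P_0$ and $R_0$ matrix. Here $a$ and $t^*$ are data, and $M$ is a $P_0$ matrix.*

1. *The system $0\le x\perp x-a\ge0$. Its only solution is $x=a^+$.*
2. *The system $0\le x\perp\mu-a\ge0$, $\ 0\le\mu\perp1-x+\mu\ge0$. On its solutions, $x-\mu$ ranges over $H(a)$.*
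3. *The system*
$$0\le t\perp Mt+q+\xi-\zeta\ge0,\qquad 0\le\xi\perp\xi-t+t^*\ge0,\qquad 0\le\zeta\perp\zeta+t-t^*\ge0 .$$
*If $t^*\in S(M,q)$, its only solution is $(t,\xi,\zeta)=(t^*,0,0)$.*

*Proof.* Part 1 is clear. In part 2 the matrix is monotone, and the homogeneous problem has only the zero solution. The solutions $(x,\mu)$ are $(1+a,a)$ for $a>0$, the set $[0,1]\times\{0\}$ for $a=0$, and $(0,0)$ for $a<0$.

In part 3 we have $\xi=(t-t^*)^+$ and $\zeta=(t-t^*)^-$. So $t$ is the unique solution of LCP$(M+I,q-t^*)$. This gives the stated solution, and taking $q=t^*=0$ gives the $R_0$ property.

Suppose that a nonzero vector $(t,\xi,\zeta)$ violates the $P_0$ property. Then $\xi_i^2\le t_i\xi_i$ and $\zeta_i^2\le-t_i\zeta_i$ for all $i$, so $t\ne0$. Choose $i$ with $t_i\ne0$ and $t_i(Mt)_i\ge0$. Then $t_i(Mt+\xi-\zeta)_i\ge0$, a contradiction. □

A piecewise linear function on a compact polyhedral set extends to one on the whole space. The extension is a maximum of minima of affine functions [18]. It can therefore be computed by a finite sequence of blocks of type 1, with inputs that are affine in the data and in earlier variables.

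**THEOREM 3.3.** *Let $M$ be a $P_0$ matrix, and let $Q\subseteq K(M)$ be a compact polyhedral set. Then $M$ has a Big-Γ model over $Q$ if and only if it has a bounded $P_0$ model over $Q$, and if and only if it has stable paths over $Q$.*

*Proof.* A Big-Γ model is a bounded $P_0$ model.

Given a bounded $P_0$ model, let $x_\varepsilon(q)$ be the unique solution of LCP$(N(q)+\varepsilon I,p(q))$. By Lemma 3.1, it is continuous in $q$. The same lemma and the compactness of $Q$ show that it is uniformly bounded for small $\varepsilon$. If $q^k\to q$ and $\varepsilon_k\to0$, every limit point of $x_{\varepsilon_k}(q^k)$ lies in $S(N(q),p(q))$. Hence $t_\varepsilon(q)=T(q,x_\varepsilon(q))$ defines stable paths.

It remains to construct a Big-Γ model from stable paths. Let $R$ bound the paths, and set

$$G=\{(q,t):\ q\in Q,\ t\in S(M,q),\ \|t\|\le R\}. \tag{3.1}$$

Triangulate $G$ and $Q$ so that the projection $\mathrm{pr}:G\to Q$ is simplicial [21, Theorem 2.14]. Let $v_1,\dots,v_m$ be the vertices of $Q$, and let $\lambda_1,\dots,\lambda_m$ be the barycentric coordinate functions. We identify a simplex of $Q$ with its set of vertex indices.

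By compactness, the distance from $(q,t_\varepsilon(q))$ to $G$ tends to zero uniformly. The set $G$ is a retract of a neighborhood. Retracting for small $\varepsilon$ gives a continuous map $\sigma:Q\to G$ with

$$|\lambda_k(\mathrm{pr}\,\sigma(u))-\lambda_k(u)|<\frac1{2m}\qquad\text{for all }u\in Q\text{ and all }k. \tag{3.2}$$

We turn this approximate solution into exact ones in three steps.

*Step 1 (choosing a simplex that contains $q$).* For $k=1,\dots,m$ in turn, choose

$$w_k\in H(\lambda_k(q)-c_k),\qquad c_k=\sum_J\ \min_{i\in J}y_i . \tag{3.3}$$

Here $y_i=\lambda_i(q)+w_i$ for $i<k$, and $y_i=\lambda_i(q)$ for $i>k$. The sum runs over the nonempty sets $J$ with $k\notin J$ for which $J\cup\{k\}$ is not a simplex.

Put $J_k=\{i:\lambda_i(q)>0\}\cup\{i\le k:w_i>0\}$. Then $c_k\ge0$, with equality exactly when $J_{k-1}\cup\{k\}$ is a simplex. The set $J_0$ is a simplex. Suppose that $J_{k-1}$ is one. If $\lambda_k(q)>0$, then $k\in J_{k-1}$, so $c_k=0$ and $w_k=1$. If $\lambda_k(q)=0$, then $w_k>0$ is possible only when $c_k=0$. In both cases $J_k$ is a simplex.

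Thus every outcome $w$ has $w_k=1$ whenever $\lambda_k(q)>0$. It also lies in the compact polyhedral set

$$\Delta=\{w\in[0,1]^m:\ \|w\|=1,\ \operatorname{supp}w\text{ is a simplex}\}.$$

*Step 2 (computing a solution from $q$ and $w$).* For $w\in\Delta$, put $u(w)=\sum_k w_kv_k/\sum_k w_k\in Q$. For each vertex $g$ of $G$, let $\beta_g(w)$ be the corresponding barycentric coordinate of $\sigma(u(w))$. Let $G_k$ be the set of vertices of $G$ above $v_k$. If $w_k=1$, then $\lambda_k(u(w))\ge1/m$, and (3.2) gives $\sum_{g\in G_k}\beta_g(w)>1/(2m)$.

Let $\nu$ be the number of vertices of $G$, and put $\eta=1/(8m\nu)$. Choose piecewise linear functions $\tilde\beta_g$ within $\eta$ of $\beta_g$ on $\Delta$, and put $h_g=4m(\tilde\beta_g-\eta)^+$. Then

$$h_g(w)>0\ \Rightarrow\ \beta_g(w)>0,\qquad\qquad w_k=1\ \Rightarrow\ \sum_{g\in G_k}h_g(w)\ge1 .$$

Order each set $G_k$, and for $g\in G_k$ define

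$$a_g=\min\Big\{h_g(w),\ \Big(\lambda_k(q)-\sum_{g'\in G_k,\ g'<g}h_{g'}(w)\Big)^+\Big\}.$$

For every outcome of Step 1 we get $\sum_{g\in G_k}a_g=\lambda_k(q)$. The vertices with $a_g>0$ belong to a single simplex of $G$, namely the smallest one containing $\sigma(u(w))$. Hence $\sum_ga_gg$ is a point of $G$ above $q$. Write it as $(q,t^*)$. Then $t^*\in S(M,q)$, and $t^*$ is a piecewise linear function of $(q,w)$.

*Step 3 (assembling the LCP).* Implement (3.3) and the function $t^*$ by blocks of types 1 and 2. Append a block of type 3. The resulting matrix is block triangular, with $P_0$ and $R_0$ diagonal blocks, so it is $P_0$ and $R_0$. List the variables $t$ first. Then $M$ is the leading principal submatrix, and the right-hand side has the form $(q,Bq+b)$. For $q\in Q$, every solution has $t=t^*\in S(M,q)$. □

The next result is an instance of the approximation of contractible-valued maps by continuous functions; compare [14].

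**PROPOSITION 3.4.** *Let $Q\subseteq K(M)$ be a compact polyhedral set. If $S(M,q)$ is contractible for all $q\in Q$, then $M$ has stable paths over $Q$.*

*Proof.* Cover $S(M,q)$ by the $2^n$ convex pieces given by complementary index sets. By Hoffman's error bound, there is an $R$ such that, for all $q\in Q$, every nonempty intersection of pieces contains a point of norm at most $R$. With this $R$, the fibers of the set $G$ in (3.1) have the same nerves as the sets $S(M,q)$. They are therefore contractible.

Triangulate $Q$ with mesh at most $\varepsilon$. By Lemma 2.2, $\mathrm{pr}^{-1}(\tau)$ is contractible for each simplex $\tau$. Extending over successive skeleta gives a continuous map $\sigma:Q\to G$ with $\sigma(\tau)\subseteq\mathrm{pr}^{-1}(\tau)$ for all $\tau$. The second component of $\sigma(q)$ solves a problem whose right-hand side is within $\varepsilon$ of $q$. Its residual at $q$ is thus at most $\varepsilon$. □

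In the other direction, a model selects only part of each solution set, so it might seem able to ignore additional components. We show that no such components can exist.

**THEOREM 3.5.** *If a $P_0$ matrix $M$ has a Big-Γ model over $\{q\in K(M):\|q\|\le1\}$, then $S(M,q)$ is connected for every $q$.*

*Proof.* Put $F(z)=z^--Mz^+$. The map $t\mapsto t-(Mt+q)$ is a homeomorphism from $S(M,q)$ onto $F^{-1}(q)$, and $F(R^n)=K(M)$.

For $q\in K(M)$, let $Y(q)\subseteq F^{-1}(q)$ correspond to the solutions supplied by the model with $\Gamma=\|q\|$. This set is nonempty and compact, and it is connected by (JG). The map $Y$ is upper semicontinuous because $N$ is $R_0$. Let $A(q)$ be the component of $F^{-1}(q)$ containing $Y(q)$. We must show that

$$U=\{z\in R^n:\ z\notin A(F(z))\}$$

is empty.

First, $U$ is open. Let $z\in U$ and $q=F(z)$. By Lemma 2.2, there is an open cube $T$ around $q$ such that $z$ and $Y(q)$ lie in different components of the open set $F^{-1}(T)$. For $z'$ near $z$, the set $Y(F(z'))$ stays in the component containing $Y(q)$, and so does $A(F(z'))$. Hence $z'\in U$.

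For an index set $\alpha$, let $O_\alpha$ be the closed orthant with $z_i\ge0$ on $\alpha$ and $z_i\le0$ elsewhere. On $O_\alpha$ the map $F$ agrees with a linear map whose range is

$$V_\alpha=\operatorname{span}\big(\{M_i:i\in\alpha\}\cup\{e_i:i\notin\alpha\}\big).$$

Suppose that $U\neq\emptyset$. Among the orthants meeting $U$, choose $O_\alpha$ with $\dim V_\alpha$ largest and, subject to this, with $|\alpha|$ smallest.

Since $U$ is open, we can choose $z\in U\cap\operatorname{int}O_\alpha$ such that $q=F(z)$ lies in no $V_\beta$ that fails to contain $V_\alpha$. Let $A'\subseteq U$ be the component of $z$ in $F^{-1}(q)$. If $O_\beta$ meets $A'$, then $q\in V_\beta$. The choices of $q$ and $\alpha$ therefore give

$$O_\beta\cap A'\ne\emptyset\quad\Longrightarrow\quad V_\beta=V_\alpha . \tag{3.4}$$

If $V_\alpha=R^n$, then $z$ is isolated in $F^{-1}(q)$. By (JG) it is the only point of that fiber, contrary to $z\in U$. So there is an index $i\in\alpha$ with $e_i\notin V_\alpha$. We will show that $z-z_ie_i\in U$. Consider

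$$\mathcal T=\{(y,\theta):\ 0\le\theta\le z_i,\ F(y)=q+\theta M_i\},$$

$$\mathcal T'=\{(y,\theta)\in\mathcal T:\ y_i\ge0,\ y+\theta e_i\in A'\}.$$

The set $\mathcal T'$ is closed, and it contains $(z-\theta e_i,\theta)$ for $0\le\theta\le z_i$.

It is also open in $\mathcal T$. Let $(y',\theta')\in\mathcal T$ be close to $(y,\theta)\in\mathcal T'$. If $y'_i\ge0$, then $y'+\theta'e_i$ is a point of $F^{-1}(q)$ close to $y+\theta e_i$, so it belongs to $A'$. If $y'_i<0$, replace the $i$th entry of $y'$ by $\theta'$. The resulting point $z'$ is close to $y+\theta e_i$, so it lies in an orthant that meets $A'$. By (3.4),

$$F(z')=q+y'_ie_i\in V_\alpha .$$

This is impossible, because $q\in V_\alpha$ and $e_i\notin V_\alpha$.

The graph of $\theta\mapsto Y(q+\theta M_i)$ is a connected subset of $\mathcal T$, since this map is upper semicontinuous with nonempty compact connected values. It misses $\mathcal T'$ at $\theta=0$, and hence everywhere. Consequently $A(q+z_iM_i)\times\{z_i\}$ also misses $\mathcal T'$. This proves $z-z_ie_i\in U$.

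Thus $U$ meets $O_{\alpha\setminus\{i\}}$. Replacing the generator $M_i$ by $e_i\notin V_\alpha$ cannot lower the dimension, so $\dim V_{\alpha\setminus\{i\}}\ge\dim V_\alpha$. This contradicts the choice of $\alpha$. □

*Proof of Theorem 1.3.* Statements 1–3 are equivalent by Theorem 2.6. Signed principal submatrices of a $P_0$ matrix are $P_0$, so statements 4–6 are equivalent by Theorem 3.3. Proposition 3.4 gives $3\Rightarrow4$, and Theorem 3.5 gives $6\Rightarrow2$. □

**COROLLARY 3.6.** *Let $M$ be rank-stable. There are $N$, $B$ and $b$, depending only on $M$, with the following property. For every $q\in K(M)$, $\Gamma\ge\|q\|$ and $\varepsilon>0$, the smoothing equations*

$$y=Nx+(q,\ Bq+\Gamma b),\qquad x_iy_i=\varepsilon^2\ \text{ for all } i,\qquad x,y>0$$

*have a unique solution. This path stays bounded as $\varepsilon\to0$, and the first $n$ components of every limit point solve LCP$(M,q)$.*

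*Proof.* The matrix $M_{\alpha\alpha}+\tau I$ is nonsingular for large $\tau$, and hence for all $\tau>0$. So $M$ is a $P_0$ matrix, and it has a Big-Γ model. For a $P_0$ and $R_0$ matrix, the smoothing path exists uniquely for all $\varepsilon>0$, stays bounded as $\varepsilon\to0$, and has only solutions as limit points [3, 12]. □

## 4. Examples and undecidability.

**Example 4.1.** Every column sufficient matrix is rank-stable. In (2.1), the vector $v$ extended by zeros satisfies $v_i(Mv)_i=-d_iv_i^2\le0$ on $\alpha$, so column sufficiency gives $d_iv_i=0$. Rank stability is invariant under transposition, so every row sufficient matrix is rank-stable too.

Every $P_0$ matrix of order at most two is rank-stable. Indeed, $\det(M+D)$ is a polynomial in the $d_i$ with nonnegative coefficients, and $M+D=0$ forces $D=0$.

It follows that

$$M=\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix}$$

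is rank-stable, since $\det(M+D)=1+d_1d_2d_3$. Its leading $2\times2$ submatrix is neither row nor column sufficient, so $M$ belongs to neither class.

**Example 4.2.** Consider the $P_0$ matrix

$$M=\begin{pmatrix}0&0&0\\-1&1&0\\-1&2&0\end{pmatrix}.$$

The rank of $M+\operatorname{diag}(0,d,0)$ drops at $d=1$. For $q=(q_1,2,q_3)$, every solution satisfies

$$s_1=q_1,\qquad t_2=(t_1-2)^+,\qquad s_3=|t_1-2|-2+q_3 .$$

Move $q$ along segments from $(1,2,1)$ to $(0,2,1)$, and then to $(0,2,-1)$. All these problems are solvable. Every solution has $t_1=0$ at the start and $t_1\ge5$ at the end, while $t_1\in(1,3)$ never occurs. Hence $M$ has no stable paths and no bounded $P_0$ model of any order. By Example 4.1, no $P_0$ matrix of smaller order has this defect.

Theorem 1.3 gives an algebraic test because it concerns all right-hand sides and all signed principal submatrices. For a prescribed family of problems, no test exists.

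**THEOREM 4.3.** *Let the input be an integer lower triangular $P_0$ matrix $M$ and an affine map $q(a)$ with integer coefficients, such that $Q=q([-1,1]^2)\subseteq K(M)$. It is undecidable whether $M$ has a Big-Γ model over $Q$. Moreover, the least order of a model, when one exists, has no computable upper bound in terms of the input.*

*Proof.* By the Novikov–Boone theorem [20], it is undecidable whether a closed edge path $\omega$ in a finite simplicial complex $Y$ is null-homotopic. Realize $Y$ in $R^k_+$ with unit vectors as vertices. On the annulus $A=\{a\in R^2:1/2\le\|a\|\le1\}$, construct a rational piecewise linear map $h:A\to Y$ that traces $\omega$ on the outer boundary. Put

$$E=\{(a,h(a)):a\in A\}\ \cup\ \big(\{a:\|a\|\le1/2\}\times Y\big).$$

This is a finite union of rational polytopes. From their inequalities we obtain a minimum of maxima of rational affine functions, $g(a,u)$, with $E=\{g\le0\}$.

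Form an LCP with the following variables, in this order.

1. Variables $u\in R^k$ with zero rows and zero right-hand sides. These impose only $u\ge0$.
2. Blocks of type 1 from Lemma 3.2 that compute $g(a,u)$, $a_1^+$ and $a_2^+$. The last two make $q(a)$ injective.
3. One variable with a zero column, whose row imposes $-g(a,u)\ge0$.

The matrix is lower triangular with nonnegative diagonal, and the right-hand side is affine in $a$. Multiplying by a common denominator makes the data integral. The $u$ components of the solutions are exactly those with $(a,u)\in E$. In particular, $Q\subseteq K(M)$.

If $\omega$ is null-homotopic, then $h$ extends to a continuous map from the square to $Y$. Setting the last variable to zero gives an exact solution that is continuous in $a$, and hence stable paths.

Conversely, stable paths give continuous maps $u_\varepsilon$ on the square such that $(a,u_\varepsilon(a))$ approaches $E$ uniformly. For small $\varepsilon$, compose $u_\varepsilon$ with a neighborhood retraction onto $Y$. This gives a map from the square to $Y$ whose boundary loop is uniformly close to $\omega$, and hence homotopic to it. So $\omega$ is null-homotopic. The first assertion now follows from Theorem 3.3.

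Existence of a Big-Γ model of a given order is a first-order statement about real numbers, and is therefore decidable [23]. A computable bound on the order would contradict the first assertion. □

**Remark 4.1.** The models of Theorem 3.3 are built from triangulations and can be very large. Our results determine when a model exists, and they do not give an efficient algorithm. The general $P_0$ matrix LCP is NP-complete [13]. We do not know whether rank-stable matrices have models of polynomial size.
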